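\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem*{assC}{Assumption (C)}
\newtheorem*{assM}{Assumption (M)}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathsf{A}}
\renewcommand{\O}{\mathsf{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp lower bounds for elicitable extensions\\ of Expected Shortfall}
\author{Claude}
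\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A functional is elicitable if it uniquely minimizes an expected score, and identifiable if it uniquely solves a system of moment equations. Expected Shortfall acquires both properties on classes of regular distributions when Value at Risk is reported with it. However, Value at Risk is hard to estimate where the density is small, and its moment equation fails at atoms. We determine how far other auxiliary components can remove these defects. First, consider the distributions on $[0,1]$ with positive continuous densities that give mass at least $ch^\gamma$ to every interval of length $h$, where $0<c<1<\gamma$. No finite-dimensional elicitable or identifiable functional that determines Expected Shortfall has a minimax estimation error of smaller order than $n^{-1/(2\gamma)}$. The pair (Value at Risk, Expected Shortfall) attains this rate, whereas Expected Shortfall alone is estimable at rate $n^{-1/2}$. Second, consider the strictly increasing distribution functions with finite mean whose atoms lie in a given set $E$. The least dimension of a functional that determines Expected Shortfall and is both elicitable and identifiable is $2+r(E)$, where $r(E)$ is a two-sided Cantor--Bendixson rank. It is three for a single possible atom and infinite if atoms may occur anywhere. Both results extend, with matching upper bounds, to spectral risk measures whose spectral measure has finite support in $(0,1]$, other than the mean.
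\end{abstract}

\section{Introduction}

A forecaster who faces a random quantity $Y$ with distribution $F$ usually reports only a few numbers $T(F)\in\R^k$. Two properties of the functional $T$ govern how such reports can be evaluated. If $T(F)$ is the unique minimizer of an expected score, then $T$ is \emph{elicitable}, and forecasts can be ranked or fitted by their average scores \citep{Osband1985,Lambert2008,Gneiting2011}. If $T(F)$ is the unique solution of $k$ moment equations, then $T$ is \emph{identifiable}, and forecasts can be tested for calibration. In risk management, these properties underlie comparative and traditional backtests, respectively \citep{NoldeZiegel2017}.

Expected Shortfall ($\ES_\alpha$) has neither property, since its level sets are not convex \citep{Weber2006,Gneiting2011}. \citet[Theorem 5.2]{FisslerZiegel2016} showed that it suffices to add Value at Risk ($\VaR_\alpha$). The pair is elicitable if the $\alpha$-quantiles are unique, and it is also identifiable if the distributions have continuous densities. More generally, a spectral risk measure built from $L$ levels in $(0,1)$ is elicitable jointly with $L$ quantiles. \citet{FrongilloKash2021} proved that the dimension $L+1$ is the smallest possible among elicitable and identifiable functionals, for sufficiently rich classes on which the quantiles are identifiable.

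The added quantile brings two defects, even when it is unique. Where the density is small, its estimation is slow \citep{Knight1998}, although the empirical Expected Shortfall keeps the rate $n^{-1/2}$ \citep{ZwingmannHolzmann2016}. At an atom, the equation $F(x)=\alpha$ may have no solution. One may hope to avoid both defects by choosing other auxiliary components, or more of them. Infinitely many certainly suffice, because the whole distribution function is elicitable, identifiable and estimable at rate $n^{-1/2}$. This paper settles what can be achieved with finitely many.

For the first defect, nothing can be gained. We consider distributions on $[0,1]$ with positive continuous densities and a given lower bound on the mass of an interval in terms of its length. By Theorem \ref{thm:rate}, every finite-dimensional functional that has convex level sets and determines $\ES_\alpha$ has a minimax rate at least as slow as that of $(\VaR_\alpha,\ES_\alpha)$. The theorem needs no regularity assumption on the functional, on a scoring function, or on the map that recovers $\ES_\alpha$.

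The second defect can be removed at a price, which Theorem \ref{thm:atoms} computes exactly for strictly increasing distribution functions with atoms in a given set $E$. For Expected Shortfall, the number of additional components is the number of rounds needed to exhaust $E$ if each round deletes the points that are isolated from at least one side. For a spectral risk measure with $L$ levels and atoms at the integers, the least dimension is $2L+1$. If the atoms are unrestricted, no finite dimension suffices.

The closest earlier lower bounds are those of \citet{FrongilloKash2021} and \citet{Jia2026}. The former count the equations that describe one level set. The latter compares neighboring level sets and shows that the $n$th central moment, which is identifiable jointly with the mean, needs dimension $n$ if elicitability is required as well. Corollary \ref{cor:gap} gives an infinite gap of this kind, and does so for a functional that is itself elicitable. \citet{FisslerETAL2021} showed that selections from non-unique quantiles are in general not elicitable; in the present paper all quantiles are unique. We are not aware of earlier lower bounds on estimation rates that cover all elicitable extensions of a risk measure. Our main tool, Proposition \ref{prop:prism}, is a topological statement about convex level sets from which both lower bounds follow.

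Section \ref{sec:basic} fixes the notation and states this tool. Section \ref{sec:rates} treats rates of estimation, and Section \ref{sec:atoms} treats atoms. Limitations and open questions are discussed in Section \ref{sec:discussion}. The proofs are collected in Section \ref{sec:proofs}.

\section{Level sets of higher order functionals}\label{sec:basic}

\subsection{Notation and definitions}

Let $\F$ be a convex class of distributions with finite first moments on an interval $\O\subseteq\R$. We write $F(x)$ for the distribution function of $F$, $F(x-)$ for its left limit, and $\bar g(x,F)=\int g(x,y)\diff F(y)$. In a sum such as $F+\beta$, a function $\beta$ stands for the signed measure with density $\beta$. The total variation norm is $\|\cdot\|_1$, which is the $L^1$ norm for densities, and continuity of a functional refers to this norm. The Euclidean norm is $\|\cdot\|$. A \emph{polytope} $P\subseteq\F$ is the convex hull of finitely many distributions. Its boundary $\partial P$ is taken within its affine hull, so a single point has empty boundary.

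\begin{defn}
Let $T\colon\F\to\R^k$ and $\A=T(\F)$. All functions of $y$ below are assumed integrable under every $F\in\F$.
\begin{enumerate}
\item[(i)] $T$ is \emph{elicitable} if there is a \emph{strictly consistent scoring function} $S\colon\A\times\O\to\R$, that is, $\bar S(T(F),F)<\bar S(x,F)$ for all $F\in\F$ and $x\neq T(F)$.
\item[(ii)] $T$ is \emph{identifiable} if there is a \emph{strict identification function} $V\colon\A\times\O\to\R^k$, that is, $\bar V(x,F)=0$ exactly when $x=T(F)$.
\item[(iii)] $T$ \emph{determines} a functional $\rho$ if $T(F)=T(G)$ implies $\rho(F)=\rho(G)$.
\end{enumerate}
\end{defn}

Either of the properties (i) and (ii) implies that the level sets of $T$ are convex. Each is preserved when functionals are concatenated into a vector, and when the values are relabeled injectively. The last fact is the revelation principle; see \citet[Section 2]{FisslerZiegel2016}.

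With the sign convention of that paper, let $\VaR_\alpha(F)=\inf\{x\colon F(x)\ge\alpha\}$ and
\[
\ES_\alpha(F)=\frac1\alpha\int_0^\alpha\VaR_u(F)\diff u,\qquad \nu_\mu(F)=\int_{(0,1]}\ES_u(F)\,\mu(\mathrm du),
\]
where the \emph{spectral measure} $\mu$ is a probability measure on $(0,1]$. The choice $\mu=\delta_1$ gives the mean. From now on, $\alpha\in(0,1)$. By \citet{RockafellarUryasev2002},
\begin{equation}\label{eq:RU}
\ES_\alpha(F)=\max_{x\in\R}\bar\ell_\alpha(x,F),\qquad \ell_\alpha(x,y)=x-\frac1\alpha(x-y)_+,
\end{equation}
and the maximizers are the $\alpha$-quantiles, that is, the points with $F(x-)\le\alpha\le F(x)$.

\subsection{Basic results}

The first lemma is a version of the observation of \citet{FrongilloKash2021} that an elicitable functional which determines a minimal expected loss also determines the minimizer.

\begin{lem}\label{lem:quantile}
Let $\nu_\mu$ be finite on $\F$, let $\alpha\in(0,1)$ belong to the support of $\mu$, and let all members of $\F$ have unique $\alpha$-quantiles. If $T$ has convex level sets and determines $\nu_\mu$, then $T$ determines $\VaR_\alpha$.
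\end{lem}

Our arguments about level sets use the following assumption.

\begin{assC}
The level sets of $T$ are convex, and for every polytope $P\subseteq\F$ the set $\{(F,G)\in P\times P\colon T(F)=T(G)\}$ is closed.
\end{assC}

Continuous functionals with convex level sets clearly satisfy (C). For elicitable functionals, continuity is not needed. The proof uses the affine segment criterion of \citet{FrongilloKash2021}, much as in \citet[Lemmas 5 and 6]{Jia2026}.

\begin{lem}\label{lem:closed}
Every elicitable functional satisfies (C).
\end{lem}

Since $T$ need not be differentiable, we require a substitute for its rank.

\begin{defn}
A polytope $P\subseteq\F$ is \emph{enclosing} for $T$ if there is $F\in P$ such that $T(G)\ne T(F)$ for all $G\in\partial P$. Any such $F$ is called a \emph{center} of $P$.
\end{defn}

\begin{lem}\label{lem:enclosing}
Let $T\colon\F\to\R^k$ satisfy (C), and let $P$ be an enclosing polytope of dimension $m$.
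\begin{enumerate}
\item[(i)] If $T$ is continuous or identifiable, then $m\le k$.
\item[(ii)] Let $\Psi_n\colon P\to\F$ be affine maps with $\sup_{G\in P}\|\Psi_nG-G\|_1\to0$. Suppose that $T$ is continuous, or that all sets $\Psi_nP$ lie in one polytope in $\F$. Then $\Psi_nP$ is an enclosing polytope of dimension $m$ for all large $n$.
\end{enumerate}
\end{lem}

The next result concerns a level set that starts at the bottom of a prism and stays away from its sides. Either this level set reaches the top, or the whole prism is enclosing.

\begin{prop}\label{prop:prism}
Let $T$ satisfy (C). Let $P$ be a polytope of dimension $m\ge0$, let $F\in P$, and let $\sigma$ be a signed measure with $P+[0,1]\sigma\subseteq\F$. Suppose that
\[
T(G+s\sigma)\ne T(F)\qquad\text{for all }(G,s)\in(\partial P\times[0,1])\cup(P\times\{1\}).
\]
Then $P+[0,1]\sigma$ is an enclosing polytope of dimension $m+1$.
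\end{prop}

\section{Rates of estimation}\label{sec:rates}

The difficulty of estimating a quantile depends on how little mass a short interval can carry. We describe this by a function $\psi$.

\begin{assM}
The function $\psi\colon[0,\infty)\to[0,\infty)$ is convex and strictly increasing, $\psi(1)<1$, and $\psi(h)/h\to0$ as $h\downarrow0$.
\end{assM}

Let $\F_+$ be the class of distributions on $[0,1]$ with a continuous and strictly positive density, and let
\[
\F_\psi=\{F\in\F_+\colon F(b)-F(a)\ge\psi(b-a)\text{ for all }0\le a<b\le1\}.
\]
Both classes are convex, and $(\VaR_\alpha,\ES_\alpha)$ is elicitable and identifiable on them. The minimax risk of a functional $T$ on a class $\F$ is
\[
R_n(T,\F)=\inf_{\hat T}\sup_{F\in\F}\E_F\|\hat T(Y_1,\dots,Y_n)-T(F)\|,
\]
where $Y_1,\dots,Y_n$ are independent with distribution $F$.

\begin{thm}\label{thm:rate}
Let (M) hold and let $\mu\neq\delta_1$.
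\begin{enumerate}
\item[(i)] Let $k$ be finite, and let $T\colon\F_\psi\to\R^k$ have convex level sets and determine $\nu_\mu$. Then there is $c_T>0$ such that
\[
R_n(T,\F_\psi)\ge c_T\,\psi^{-1}(n^{-1/2})\qquad\text{for all }n\ge1.
\]
\item[(ii)] Let $\mu$ have finite support, and let $\alpha_1,\dots,\alpha_L$ be its atoms in $(0,1)$. Put $T=(\VaR_{\alpha_1},\dots,\VaR_{\alpha_L},\nu_\mu)$. There is $C<\infty$ such that, for all $n\ge1$,
\[
R_n(T,\F_\psi)\le C\psi^{-1}(n^{-1/2}),\qquad R_n(\nu_\mu,\F_+)\le Cn^{-1/2}.
\]
\end{enumerate}
\end{thm}

Part (ii) is routine and shows that part (i) is sharp. For $\psi(h)=ch^\gamma$ with $0<c<1<\gamma$, the rate is $n^{-1/(2\gamma)}$.

\begin{rem}
Part (i) does not follow from Lemma \ref{lem:quantile}, because a functional can determine $\VaR_\alpha$ and be much easier to estimate. For example, suppose the densities are bounded below by a known continuous function $f_0\ge0$ with a single zero, and put $g(x)=\int_0^xf_0$. The quantile is hard to estimate near that zero. Yet $(g(\VaR_\alpha),\ES_\alpha)$ is elicitable, and its plug-in estimator converges at rate $n^{-1/2}$. The theorem shows that on $\F_\psi$, where the region of small density is unknown, neither relabeling nor additional components have such an effect.
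\end{rem}

As in \citet{DonohoLiu1991}, we derive the risk bound from a modulus of continuity. For distributions with densities $f$ and $g$, write $\chi^2(G,F)=\int(g-f)^2/f$, and recall that $\|G-F\|_1^2\le\chi^2(G,F)$.

\begin{prop}\label{prop:modulus}
Let (M) hold, and let $T\colon\F_\psi\to\R^k$ be continuous, have convex level sets and determine $\VaR_\alpha$. There is $c_T>0$ such that for every sufficiently small $\eps>0$ there are $F,G\in\F_\psi$ with
\[
\chi^2(G,F)\le\eps^2,\qquad\|T(G)-T(F)\|\ge c_T\,\psi^{-1}(\eps).
\]
\end{prop}

The proof moves the quantile over a fixed distance in many short steps. Before each step, the density just ahead of the quantile is lowered, so that the step needs only a tiny transfer of mass. Proposition \ref{prop:prism}, applied to an enclosing polytope of maximal dimension, shows that the lowering can be done without changing the value of $T$. The tiny transfers must therefore account for the entire change in $T$.

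\begin{cor}\label{cor:uniform}
Let $\mu\ne\delta_1$, and let $T\colon\F_+\to\R^k$ be elicitable or identifiable and determine $\nu_\mu$. Then $\inf_nR_n(T,\F_+)>0$.
\end{cor}

Proposition \ref{prop:modulus} also limits how strongly a scoring function can penalize a wrong forecast. Inequalities of the following type were proved for the pinball loss by \citet{SteinwartChristmann2011}.

\begin{cor}\label{cor:margin}
Let $\psi(h)=ch^\gamma$ with $0<c<1<\gamma$, and let $T\colon\F_\psi\to\R^k$ determine $\ES_\alpha$. Let $S(x,y)$ be Lipschitz in $x$, uniformly in $y$, and suppose that for some $b>0$ and $p>1$,
\[
\bar S(x,F)-\bar S(T(F),F)\ge b\|x-T(F)\|^p\qquad\text{for all }x\in\A,\ F\in\F_\psi.
\]
Then $p\ge\gamma+1$. The exponent $\gamma+1$ is attained for $T=(\VaR_\alpha,\ES_\alpha)$.
\end{cor}

\section{Distributions with atoms}\label{sec:atoms}

Distributions of profits and losses can have atoms, for instance at zero, at a contractual limit or at round amounts. For an arbitrary set $E\subseteq\R$, let $\F_E$ be the class of distributions on $\R$ with a finite first moment, a strictly increasing distribution function, and no atoms outside $E$. This class is convex and its members have unique quantiles. Hence the functionals of \citet[Theorem 5.2]{FisslerZiegel2016} are elicitable on $\F_E$ for every $E$. The cost of making them identifiable as well depends on how $E$ accumulates.

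\begin{defn}[Two-sided rank]
Put $E^{(0)}=E$. Let $E^{(j+1)}$ be the set of those $e\in E^{(j)}$ for which both $(e-\eps,e)$ and $(e,e+\eps)$ meet $E^{(j)}$ for every $\eps>0$. The \emph{two-sided rank} $r(E)$ is the least $j\ge0$ with $E^{(j)}=\emptyset$, and $r(E)=\infty$ if there is no such integer.
\end{defn}

\begin{thm}\label{thm:atoms}
Let $E\subseteq\R$. Let $\mu$ have finite support in $(0,1]$, with $L\ge1$ atoms $\alpha_1<\dots<\alpha_L$ in $(0,1)$. The least $k$ for which some elicitable and identifiable functional $T\colon\F_E\to\R^k$ determines $\nu_\mu$ is
\begin{equation}\label{eq:order}
1+L+\sum_{j=0}^\infty\min\big(L,\#E^{(j)}\big).
\end{equation}
If this number is finite, it is attained by a functional that has $\nu_\mu$ as a component. If it is infinite, no such $T$ exists. For determining $(\VaR_{\alpha_1},\dots,\VaR_{\alpha_L})$ in place of $\nu_\mu$, the least dimension is smaller by one.
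\end{thm}

In the terminology of \citet{FrongilloKash2021}, a finite value of \eqref{eq:order} is the elicitation complexity of $\nu_\mu$ with respect to identifiable functionals. Their value $L+1$ is the case $E=\emptyset$. For Expected Shortfall, \eqref{eq:order} equals $2+r(E)$. Table \ref{table} lists some examples. Every finite rank occurs. Indeed, given a bounded set of rank $r$, place shrunken copies of it in disjoint open intervals that accumulate at $0$ from both sides, and add the point $0$. The resulting set has rank $r+1$.

\begin{table}[ht]
\centering
\caption{Least dimension of an elicitable and identifiable extension on $\F_E$}\label{table}
\begin{tabular}{lccc}
\hline\hline
Possible atoms $E$ & $r(E)$ & $\ES_\alpha$ & $\nu_\mu$\\
\hline
$\emptyset$ & $0$ & $2$ & $L+1$\\
$\{0\}$ & $1$ & $3$ & $L+2$\\
$\mathbb Z$ & $1$ & $3$ & $2L+1$\\
$\{0\}\cup\{1/n\colon n\ge1\}$ & $1$ & $3$ & $2L+1$\\
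$\{0\}\cup\{\pm1/n\colon n\ge1\}$ & $2$ & $4$ & $2L+2$\\
$\mathbb Q$ or $\R$ & $\infty$ & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{table}

The obstruction at $e\in E$ is that the hyperplanes $\{F(e-)=\alpha\}$ and $\{F(e)=\alpha\}$ meet at distributions without an atom at $e$. A level set through such a distribution cannot extend along both. This costs a dimension on one side of $e$, and the argument can be repeated if $E$ accumulates on that side. A related obstruction to one-dimensional surrogate losses on three outcomes was noted by \citet{KhuranaETAL2025}. For the upper bound, we spread the mass of suitable intervals uniformly and then locate the quantile inside such an interval recursively. The first of these steps is the jittering of \citet{MachadoSantosSilva2005}; see also the interpolated identification functions of \citet{FinocchiaroETAL2026}.

\begin{cor}\label{cor:gap}
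On $\F_\R$, the pair $(\VaR_\alpha,\ES_\alpha)$ is elicitable, and it is part of an identifiable functional of dimension four. However, no finite-dimensional functional that determines $\VaR_\alpha$ or $\ES_\alpha$ is both elicitable and identifiable, on $\F_\R$ or on any larger class.
\end{cor}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:rate} supports the choice of Value at Risk as the companion of Expected Shortfall. On each class $\F_\psi$, it has the best minimax rate among all finite-dimensional choices. The statement concerns the whole vector $T$ and does not prevent fast estimation of its Expected Shortfall component. Our proof lowers densities on short intervals, so it does not cover classes with a uniform bound on the derivative of the density. We do not know the best rate for such classes.

Theorem \ref{thm:atoms} shows how much depends on the continuity assumption in \citet[Theorem 5.2 (iii)]{FisslerZiegel2016}. Osband's principle, as stated there, starts from a strictly consistent scoring function and a strict identification function for the same functional. On $\F_\R$, no finite-dimensional extension of Expected Shortfall has both. Tests based on moment inequalities, such as $F(x-)\le\alpha\le F(x)$, are not affected by this result.

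Both theorems concern single-valued functionals that determine the risk measure exactly. It would be useful to know the best trade-off between dimension and stability when a prescribed error in Expected Shortfall is tolerated.

\section{Proofs}\label{sec:proofs}

\subsubsection*{Proof of Lemma \ref{lem:quantile}}

Let $T(F)=T(G)$ and $H=(F+G)/2$. Then $T(H)=T(F)$, so $\nu_\mu$ takes the same value at $F$, $G$ and $H$. The function
\[
\Delta(u)=\tfrac12\ES_u(F)+\tfrac12\ES_u(G)-\ES_u(H),\qquad u\in(0,1],
\]
is continuous, nonnegative by \eqref{eq:RU}, and has $\mu$-integral zero. Hence $\Delta(\alpha)=0$. It follows that the maximizer in \eqref{eq:RU} for $H$ is also a maximizer for $F$ and for $G$. Thus $\VaR_\alpha(F)=\VaR_\alpha(G)$. \qed

\subsubsection*{Proof of Lemma \ref{lem:closed}}

Put $B(F)=\min_x\bar S(x,F)$ on a polytope $P\subseteq\F$. As a minimum of affine functions, $B$ is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous \citep[Theorems 10.2 and 20.5]{Rockafellar1970}. So $B$ is continuous. The equality $B((F+G)/2)=(B(F)+B(G))/2$ holds exactly when $F$ and $G$ have a common minimizer, that is, when $T(F)=T(G)$. This is a closed condition. \qed

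\subsubsection*{Proof of Lemma \ref{lem:enclosing}}

Let $F$ be a center of $P$.

(i) Suppose $k<m$. If $T$ is identifiable, the affine map $\bar V(T(F),\cdot)\colon P\to\R^k$ vanishes along a line through $F$. This line meets $\partial P$, a contradiction. If $T$ is continuous, identify the affine hull of $P$ with $\R^m$, and let $G(w)\in\partial P$ be the point reached from $F$ in the direction $w\in\mathbb S^{m-1}$. By the Borsuk--Ulam theorem, $T(G(w))=T(G(-w))$ for some $w$. By convexity of the level sets this value is $T(F)$, again a contradiction.

(ii) Suppose $T(\Psi_nG_n)=T(\Psi_nF)$ with $G_n\in\partial P$ for infinitely many $n$. Along a subsequence, $G_n\to G\in\partial P$. Continuity or (C) gives $T(G)=T(F)$, which is impossible. So for large $n$ the value $T(\Psi_nF)$ is not taken on $\Psi_n(\partial P)$. Then $\Psi_n$ is injective, since otherwise it would be constant on a line through $F$. Therefore $\Psi_nP$ has dimension $m$ and center $\Psi_nF$. \qed

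\subsubsection*{Proof of Proposition \ref{prop:prism}}

Identify the affine hull of $P$ with $\R^m$, with $F$ as the origin. Let $\Pi=P\times[0,1]$ and $\Gamma=(\partial P\times[0,1])\cup(P\times\{1\})$. Call the level sets of $(G,s)\mapsto T(G+s\sigma)$ on $\Pi$ \emph{classes}. By (C), the classes are compact and convex, and the union $\Gamma^*$ of all classes that meet $\Gamma$ is compact. The class $K$ of the origin is disjoint from $\Gamma^*$.

Let $K_\eps$ be the closed $\eps$-neighborhood of $K$ in $\R^{m+1}$, where $0<\eps<\operatorname{dist}(K,\Gamma^*)$. A segment in the half-space $\{s\ge0\}$ can leave $\Pi$ only through $\Gamma$. Hence $K_\eps\cap\{s\ge0\}\subseteq\Pi\setminus\Gamma^*$. For $w$ in the closed unit ball $\mathbb B$ of $\R^m$, let $x(w)$ be the boundary point of $K_\eps$ in the direction $(w,\sqrt{1-\|w\|^2})$ from the origin. As $K_\eps$ is a convex body with the origin in its interior, $x$ is continuous. Moreover, $x(w)\notin K$, and the class of $x(w)$ misses $\Gamma$.

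We claim that one of these classes also misses $P\times\{0\}$. Otherwise all the sets
\[
R(w)=\{p\in P\colon (p,0)\text{ lies in the class of }x(w)\}
\]
are nonempty. They are convex and do not contain $0$, and $R$ has a closed graph. For $m=0$ this is already a contradiction. For $m\ge1$, apply Kakutani's fixed point theorem on $\mathbb B\times P$ to
\[
(w,p)\mapsto\Big(\operatorname*{arg\,min}_{w'\in\mathbb B}\langle p,w'\rangle\Big)\times R(w).
\]
At a fixed point we have $p\in R(w)$, so $p\ne0$ and $w=-p/\|p\|$. Since $\|w\|=1$, the point $x(w)$ lies in $P\times\{0\}$. Thus $R(w)$ contains a positive and a negative multiple of $w$. By convexity it contains $0$, a contradiction.

We have found a class in the interior of $\Pi$. The affine map $(G,s)\mapsto G+s\sigma$ is therefore injective, since otherwise every class would contain a chord of $\Pi$. Its image is an enclosing polytope of dimension $m+1$. \qed

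\subsubsection*{Proof of Proposition \ref{prop:modulus}}

\emph{Step 1: admissible perturbations.} Write $F(I)$ for the mass of an interval $I\subseteq[0,1]$ and $|I|$ for its length. Let $\U$ consist of those $F\in\F_+$ for which there is $\kappa>0$ with $F(I)\ge\psi(|I|)+\kappa|I|$ for all $I$. This is a convex subclass of $\F_\psi$. It contains the uniform distribution, because $\psi(h)/h$ is nondecreasing and $\psi(1)<1$. For every polytope $P\subseteq\U$ there are $\kappa,M>0$ with the following property.
\begin{itemize}
\item[$(*)$] Let $g$ be the density of a member of $P$, and let $H$ be an interval of length $l>0$. If a continuous probability density $f$ satisfies $f\ge g-\kappa$ outside $H$ and $f\ge2\psi(Ml)/(Ml)$ everywhere, then its distribution $F$ belongs to $\U$.
\end{itemize}
Indeed, choose $\kappa$ with $G(I)\ge\psi(|I|)+3\kappa|I|$ for all $G\in P$ and all $I$. Choose $M$ such that all densities in $P$ are at most $\kappa M$. If $|I|\ge Ml$, then
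\[
F(I)\ge G(I)-\kappa|I|-\kappa Ml\ge\psi(|I|)+\kappa|I|.
\]
If $|I|\le Ml$, then $F(I)\ge\psi(|I|)+|I|\psi(Ml)/(Ml)$. This proves $(*)$.

\medskip
\emph{Step 2: a maximal polytope.} Consider the enclosing polytopes in $\U$ on which $\VaR_\alpha$ is constant. Single points are examples, and the dimension is at most $k$ by Lemma \ref{lem:enclosing} (i). Let $P$ be one of maximal dimension $m$, and let $q_0$ be its common quantile. Let $\lambda>0$ be a lower bound for its densities. Fix continuous probability densities $\beta^-$ and $\beta^+$ with compact supports in $(0,q_0)$ and $(q_0,1)$, and put $\beta=\beta^+-\beta^-$.

Take $\rho>0$ so small that $H=[q_0-2\rho,q_0+2\rho]$ lies strictly between these supports. Let $\phi$ be a continuous function with values in $[0,1]$ that equals $1$ on $J=[q_0-\rho,q_0+\rho]$ and vanishes outside $H$. The affine map
\[
\Psi g=g-\phi\cdot(g-\lambda)+\beta^-\int_0^{q_0}\phi\cdot(g-\lambda)+\beta^+\int_{q_0}^1\phi\cdot(g-\lambda)
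\]
preserves the total mass and the quantile $q_0$. We have $\Psi g=\lambda$ on $J$, $\Psi g\ge\lambda$ everywhere, and $\Psi g\ge g$ outside $H$. Also $\|\Psi g-g\|_1=O(\rho)$ uniformly on $P$. For small $\rho$, properties $(*)$ and (M) give $\Psi P\subseteq\U$, and Lemma \ref{lem:enclosing} (ii) shows that $\Psi P$ is enclosing of dimension $m$. We replace $P$ by $\Psi P$. Then all densities in $P$ are at least $\lambda$, and
\begin{equation}\label{eq:flat}
G(x)=\alpha+\lambda(x-q_0)\qquad\text{for all }G\in P,\ x\in J.
\end{equation}

Let $\kappa,M$ be the constants in $(*)$ for this new polytope, and let $F_0$ be a center. Put $\eta=\min_{G\in\partial P}\|T(G)-T(F_0)\|>0$, with $\eta=1$ if $m=0$. By continuity of $T$ and compactness of $P$, we can fix $\delta\in(0,\rho/2]$ such that $2\lambda\delta\sup|\beta|\le\min(\kappa,\lambda/2)$ and
\begin{equation}\label{eq:near}
\|T(G')-T(G)\|<\eta/2\quad\text{if }G\in P,\ G'\in\F_\psi,\ \|G'-G\|_1\le10\lambda\delta.
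\end{equation}
The members of $P+\lambda\delta\beta$ belong to $\U$ by $(*)$ and have quantile $q_0+\delta$. Since $T$ determines the quantile,
\[
\eta'=\min_{G\in P}\|T(G+\lambda\delta\beta)-T(F_0)\|>0.
\]
None of these constants depends on the integer $N$ introduced next.

\medskip
\emph{Step 3: translates of $P$.} Put
\[
h=\delta/N,\qquad q_j=q_0+jh,\qquad\tau=\frac{2\psi(3Mh)}{3Mh},
\]
where $N$ is so large that $\tau\le\lambda/2$. For $j=1,\dots,N$, let $\phi_j$ be continuous with values in $[0,1]$, equal to $1$ on $[q_{j-1},q_j]$, and equal to $0$ outside $H_j=[q_{j-2},q_{j+1}]\subseteq J$. Define
\begin{align*}
s_j&=\lambda(q_{j-1}-q_0)-(\lambda-\tau)\int_0^{q_{j-1}}\phi_j,\\
v_j&=(\lambda-\tau)\Big(\beta^+\int_0^1\phi_j-\phi_j\Big)+s_j\beta,\qquad v_j'=v_j+\tau h\beta.
\end{align*}
Also put $v_0'=0$ and $v_{N+1}=\lambda\delta\beta$. We have $|s_j|\le\lambda\delta$ and $\tau h\le\lambda\delta$. So all $v_j$ and $v_j'$ have integral zero and norm at most $10\lambda\delta$.

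Let $G\in P$ have density $g$, and let $1\le j\le N$. The densities of $G+v_j$ and $G+v_j'$ equal $\tau$ on $[q_{j-1},q_j]$ and are at least $\tau$ on $H_j$. Outside $H_j$ they are at least $\max(g-\kappa,\lambda/2)$. By $(*)$, both distributions belong to $\U$. By \eqref{eq:flat}, their quantiles are $q_{j-1}$ and $q_j$, respectively. Furthermore,
\begin{equation}\label{eq:chi}
\chi^2(G+v_j',G+v_j)\le(\tau h)^2\,\frac2\lambda\int\beta^2\le C^2\psi(3Mh)^2,
\end{equation}
where $C\ge1$ does not depend on $N$, $j$ or $G$.

\medskip
\emph{Step 4: the chain.} Let
\[
\omega=\max_{1\le j\le N}\max_{G\in P}\|T(G+v_j')-T(G+v_j)\|.
\]
We claim that $N\omega\ge c_0:=\min(\eta/2,\eta')$. Suppose not. Starting from $G_0=F_0$, we construct $G_1,\dots,G_{N+1}\in P$ with
\[
T(G_j+v_j)=T(G_{j-1}+v_{j-1}').
\]
Assume that $G_0,\dots,G_{j-1}$ have been found, and put $t=T(G_{j-1}+v_{j-1}')$. Then $\|t-T(F_0)\|\le(j-1)\omega<\eta/2$. The prism between $P+v_{j-1}'$ and $P+v_j$ lies in $\U$, and all its members have quantile $q_{j-1}$. If $G\in\partial P$ and $v$ lies on the segment from $v_{j-1}'$ to $v_j$, then $\|T(G+v)-T(F_0)\|>\eta/2$ by \eqref{eq:near}, so $T(G+v)\neq t$. If $t$ were not attained on $P+v_j$ either, Proposition \ref{prop:prism} would show that the prism is enclosing of dimension $m+1$. This contradicts the maximality of $m$. Hence $G_j$ exists.

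At the end of the chain, $\|T(G_{N+1}+\lambda\delta\beta)-T(F_0)\|\le N\omega<\eta'$. This contradicts the definition of $\eta'$ and proves the claim.

Finally, for small $\eps$ take $N=\lceil3M\delta/\psi^{-1}(\eps/C)\rceil$. Then the bound in \eqref{eq:chi} is at most $\eps^2$. As $\psi^{-1}$ is concave and vanishes at zero,
\[
\omega\ge\frac{c_0}N\ge\frac{c_0\,\psi^{-1}(\eps/C)}{6M\delta}\ge\frac{c_0}{6M\delta C}\,\psi^{-1}(\eps).
\]
A pair attaining $\omega$ has the required properties. \qed

\subsubsection*{Proof of Theorem \ref{thm:rate}}

(i) By the triangle inequality, the risks of any estimator at $F$ and $G$ add up to at least $\|T(F)-T(G)\|(1-\frac12\|F^{\otimes n}-G^{\otimes n}\|_1)$. This gives Le Cam's bound
\begin{equation}\label{eq:LeCam}
R_n(T,\F_\psi)\ge\tfrac14\|T(F)-T(G)\|\qquad\text{if }\|F^{\otimes n}-G^{\otimes n}\|_1\le1.
\end{equation}
We have $\|F^{\otimes n}-G^{\otimes n}\|_1\le n\|F-G\|_1$. So if $T$ has a point of discontinuity, then $\inf_nR_n(T,\F_\psi)>0$ and the assertion holds.

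Let $T$ be continuous. Since $\mu\ne\delta_1$, Lemma \ref{lem:quantile} shows that $T$ determines $\VaR_\alpha$ for some $\alpha\in(0,1)$. For large $n$, apply Proposition \ref{prop:modulus} with $\eps=1/(2\sqrt n)$. The resulting pair satisfies
\[
\|F^{\otimes n}-G^{\otimes n}\|_1^2\le(1+\eps^2)^n-1\le e^{1/4}-1<1.
\]
Now \eqref{eq:LeCam} and $\psi^{-1}(\eps)\ge\frac12\psi^{-1}(n^{-1/2})$ give the assertion for large $n$. The remaining $n$ are covered by decreasing $c_T$, because $R_n$ is nonincreasing.

(ii) Let $\hat F$ be the empirical distribution and $D_n=\sup_x|\hat F(x)-F(x)|$. The inequality $\mathbb P(D_n>x)\le2e^{-2nx^2}$ of \citet{Massart1990} gives $\E D_n\le2n^{-1/2}$. For distributions on $[0,1]$ we have $\ES_u(F)=u^{-1}\int_0^1(u-F(y))_+\diff y$. Hence $|\nu_\mu(\hat F)-\nu_\mu(F)|\le D_n/\min_i\alpha_i$, which proves the second bound. For $F\in\F_\psi$, the true and empirical $\alpha_i$-quantiles satisfy $\psi(|\hat q-q|)\le|F(\hat q)-\alpha_i|\le D_n$. Jensen's inequality gives $\E|\hat q-q|\le2\psi^{-1}(n^{-1/2})$. As $n^{-1/2}\le\psi^{-1}(n^{-1/2})$, the first bound follows. \qed

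\subsubsection*{Proof of Corollary \ref{cor:uniform}}

Otherwise there are integers $n_j$ with $R_{n_j}(T,\F_+)\le4^{-j}$ for $j\ge1$. Define $\psi$ by
\[
\psi^{-1}(x)=\sqrt x+\sum_{j\ge1}2^{-j}\min(1,x\sqrt{n_j}).
\]
Then (M) holds. Theorem \ref{thm:rate} (i), applied to the restriction of $T$ to $\F_\psi$, gives $c_T2^{-j}\le4^{-j}$ for all $j$. This is impossible. \qed

\subsubsection*{Proof of Corollary \ref{cor:margin}}

Let $\Lambda$ be the Lipschitz constant. Adding the assumed inequalities at $(T(G),F)$ and $(T(F),G)$ gives
\[
2b\|T(F)-T(G)\|^p\le\Lambda\|T(F)-T(G)\|\,\|F-G\|_1.
\]
So $T$ is H\"older continuous with exponent $1/(p-1)$. It is also elicitable. Lemma \ref{lem:quantile} and Proposition \ref{prop:modulus} yield $\eps^{1/\gamma}=O(\eps^{1/(p-1)})$ as $\eps\downarrow0$, whence $p\ge\gamma+1$.

For the last assertion, take the following score from the family of \citet[Corollary 5.5]{FisslerZiegel2016}, with $x\in[0,1]^2$:
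\[
S(x,y)=(\one\{y\le x_1\}-\alpha)(x_1-y)+x_2^2-2x_2\ell_\alpha(x_1,y).
\]
It is Lipschitz in $x$. With $(t_1,t_2)=(\VaR_\alpha(F),\ES_\alpha(F))$, \eqref{eq:RU} shows that its excess expected score is at least
\[
\int_{t_1}^{x_1}(F(s)-\alpha)\diff s+(x_2-t_2)^2\ge\frac c{\gamma+1}|x_1-t_1|^{\gamma+1}+|x_2-t_2|^{\gamma+1}.
\]
This is the required inequality with $p=\gamma+1$. \qed

\subsubsection*{Proof of Theorem \ref{thm:atoms}: lower bound}

Let $T\colon\F_E\to\R^k$ be elicitable and identifiable and determine $\nu_\mu$. By Lemmas \ref{lem:quantile} and \ref{lem:closed}, it determines every $\VaR_{\alpha_i}$ and satisfies (C). Put $E^{(-1)}=\R$. We show that
\begin{equation}\label{eq:lower}
k\ge1+\sum_{i=1}^L(r_i+1)
\end{equation}
whenever $e_1<\dots<e_L$ and $e_i\in E^{(r_i-1)}$ for integers $r_i\ge0$. This suffices. If $r(E)<\infty$, then since the sets $E^{(j)}$ are nested, we can choose $L$ points of which $\min(L,\#E^{(j)})$ lie in $E^{(j)}$ for each $j\ge0$, and \eqref{eq:lower} becomes \eqref{eq:order}. If $r(E)=\infty$, one of the $r_i$ can be taken arbitrarily large.

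By Lemma \ref{lem:enclosing} (i), it is enough to construct an enclosing polytope of the dimension in \eqref{eq:lower}. We work in the convex class $\U\subseteq\F_E$ of distributions that consist of a positive continuous density and finitely many atoms. On a polytope in $\U$, the densities are uniformly bounded below on compact sets. So all perturbations used below remain in $\U$ when they are small enough.

Take a distribution $G\in\U$ without atoms and with $G(e_i)=\alpha_i$ for all $i$. Add small multiples of a continuous function with compact support in $(-\infty,e_1)$, integral zero and positive first moment. The quantiles do not change, and $\nu_\mu$ increases strictly along the resulting segment. This segment is an enclosing polytope of dimension one.

Choose disjoint open intervals $J_i\ni e_i$. We treat the levels in turn, and gain $r_i+1$ dimensions at level $i$. All perturbations at that level have total mass zero and are supported in $J_i$. They therefore preserve the conditions $G(e_l-)=G(e_l)=\alpha_l$ for the levels $l$ not yet treated.

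Fix $i$ and write $\alpha=\alpha_i$. Let $\beta^-$ and $\beta^+$ be continuous probability densities with compact supports in $J_i$, strictly to the left and to the right of $e_i$. Put $\beta=\beta^+-\beta^-$. Say that an enclosing polytope $P\subseteq\U$ is \emph{at stage $j$} if there is $q\in E^{(j-1)}$, strictly between the two supports, with
\[
G(q-)=G(q)=\alpha\qquad\text{for all }G\in P.
\]
We start at stage $r_i$ with $q=e_i$. Let $P$ be at stage $j\ge1$, with dimension $m$ and center $F$. We construct a polytope of dimension $m+1$ at stage $j-1$.

\medskip
\emph{Adding an atom.} Put $\sigma^+=\delta_q-\beta^-$ and $\sigma^-=\delta_q-\beta^+$. Since $q\in E$, the prisms $P^\pm=P+[0,\eps]\sigma^\pm$ lie in $\U$ for small $\eps>0$. We claim that for at least one sign the value $T(F)$ is not taken on $P^\pm\setminus P$. Otherwise there are $F^\pm=G^\pm+s^\pm\sigma^\pm$ with $G^\pm\in P$, $s^\pm>0$ and $T(F^\pm)=T(F)$. Consider
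\[
F'=F+\tau\Big(\frac{F^+-F}{s^+}-\frac{F^--F}{s^-}\Big)
=F+\tau\Big(\frac{G^+-F}{s^+}-\frac{G^--F}{s^-}\Big)+\tau\beta.
\]
As $F\notin\partial P$, we have $F'\in P+\tau\beta\subseteq\U$ for small $\tau>0$. By linearity, $\bar V(T(F),F')=0$, so $T(F')=T(F)$. But $F'(q)=\alpha-\tau$, so $F'$ and $F$ have different $\alpha$-quantiles. This contradiction proves the claim. By Proposition \ref{prop:prism}, one of the two prisms is enclosing of dimension $m+1$. Call it $P'$.

\medskip
\emph{Moving the quantile.} If $P'=P^+$, then $G(q)=\alpha$ on $P'$, and we take $q_n\downarrow q$. If $P'=P^-$, then $G(q-)=\alpha$ on $P'$, and we take $q_n\uparrow q$. Since $q\in E^{(j-1)}$, in either case we can choose the sequence strictly monotone and in $E^{(j-2)}$. Then $G(q_n)\to\alpha$ uniformly on $P'$. Define
\[
\Psi_nG=G+(G(q_n)-\alpha)\beta.
\]
For large $n$, the images lie in a fixed polytope $P'+[-\eps',\eps']\beta\subseteq\U$, and $q_n$ is not an atom of any member of $P'$. Hence $\Psi_nG(q_n-)=\Psi_nG(q_n)=\alpha$. By Lemma \ref{lem:enclosing} (ii), $\Psi_nP'$ is enclosing of dimension $m+1$ for large $n$, and it is at stage $j-1$.

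\medskip
After $r_i$ such steps we have a polytope $P$ at stage $0$. For small $s>0$, the members of $P+s\beta$ have an $\alpha$-quantile different from $q$. Proposition \ref{prop:prism} shows that $P+[0,\eps]\beta$ is enclosing, with one more dimension. This completes level $i$ and proves \eqref{eq:lower}.

If $T$ is only assumed to determine the $L$ quantiles, we start from a single distribution instead of a segment. The bound is then smaller by one. \qed

\subsubsection*{Proof of Theorem \ref{thm:atoms}: upper bound}

Let $r(E)<\infty$. We first reduce the problem to quantiles. Suppose that $Z$ is elicitable and identifiable, with score $S_Z$, and that $\VaR_{\alpha_i}=q_i\circ Z$ for all $i$. Put
\[
\ell(z,y)=\sum_{i=1}^L\mu(\{\alpha_i\})\,\ell_{\alpha_i}(q_i(z),y)+\mu(\{1\})\,y.
\]
By \eqref{eq:RU}, $\bar\ell(z,F)\le\nu_\mu(F)$, with equality at $z=Z(F)$. Following \citet{FisslerZiegel2016}, consider the score
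\[
S_Z(z,y)+\exp(x)\big(x-1-\ell(z,y)\big).
\]
The expectation of its second term is at least $-\exp(\nu_\mu(F))$. Equality holds at $(Z(F),\nu_\mu(F))$ and requires $x=\nu_\mu(F)$. So $(Z,\nu_\mu)$ is elicitable. It is identifiable by the additional function $x-\ell(z,y)$.

It remains to construct $Z$ with dimension one less than \eqref{eq:order}. All functions in the construction are bounded in $y$. We may therefore map $\R$ onto $(0,1)$ by an increasing homeomorphism, and assume that $\O=(0,1)$ and $E\subseteq(0,1)$. Fix a level $\alpha$. For an open interval $J\subseteq(0,1)$, put $D_J(F)=\sup_{s\in J}|F(s)-\alpha|$.

\medskip
\noindent\textbf{Claim.} \emph{Let $J=(a,b)$ and $E^{(r)}\cap J=\emptyset$. There is an elicitable and identifiable functional $Z_J\colon\F_E\to\R^{r+1}$ that determines the point of $[a,b]$ nearest to $\VaR_\alpha$. Its score can be chosen so that the minimal expected score $m_J$ satisfies $|m_J|\le D_J$.}

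\medskip
We use induction on $r$.

\emph{Windows.} If $r=0$, there are no windows, and all terms indexed by $i$ below are absent. If $r\ge1$, let $C$ be the closure of $E^{(r-1)}\cap J$ in $J$, and let $J_i=(a_i,b_i)$ be the components of $J\setminus C$. A point of $E$ that is a limit of $E^{(r-1)}$ from both sides belongs successively to $E^{(1)},\dots,E^{(r)}$. There is no such point in $J$. So each point of $E\cap C$ is an endpoint of some $J_i$, and we attach it to one such interval. This gives disjoint intervals $W_i\subseteq J$, the \emph{windows}, which have interiors $J_i$ and cover $E\cap J$. Since $E^{(r-1)}\cap J_i=\emptyset$, induction provides functionals $Z_i=Z_{J_i}$ of dimension $r$, with scores $S_i$, strict identification functions $V_i$ and minimal expected scores $m_i$.

\emph{The score.} Let $\tilde Y$ be uniform on $J_i$ if $Y\in W_i$, and let $\tilde Y=Y$ if $Y$ lies in no window. Define
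\[
U(t,y)=\begin{cases}
\one\{y\le a\}-\alpha+t-a,&t\le a,\\
\mathbb P(\tilde Y\le t\mid Y=y)-\alpha,&a<t<b,\\
\one\{y<b\}-\alpha+t-b,&t\ge b.
\end{cases}
\]
For $F\in\F_E$, the function $\bar U(\cdot,F)$ is strictly increasing and takes both signs. It is continuous because the windows cover $E\cap J$. For $t\in J_i$, put
\[
\theta=\frac{t-a_i}{b_i-a_i},\qquad w_i(t)=\tfrac14(b_i-a_i)\theta^2(1-\theta)^2.
\]
We allow the reports $(t,z)$ with $t\in J_i$ and $z\in Z_i(\F_E)$, and the reports $(t,0)$ with $t\in\R\setminus\bigcup_iJ_i$. The score is
\[
S((t,z),y)=\int_a^tU(s,y)\diff s+\begin{cases}w_i(t)S_i(z,y),&t\in J_i,\\0,&t\notin\bigcup_iJ_i.\end{cases}
\]

\emph{Elicitability.} Fix $F$. For $t\in J_i$, the unique best choice of $z$ is $Z_i(F)$. After minimizing over $z$, the expected score equals $\int_a^tv(s)\diff s$, where
\[
v=\bar U(\cdot,F)+m_i(F)w_i'\ \text{ on }J_i,\qquad v=\bar U(\cdot,F)\ \text{ elsewhere}.
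\]
Here we used that $w_i$ vanishes at $a_i$ and $b_i$, and that the functions $m_i(F)w_i'$ are uniformly bounded.

Consider one window $W_i$. Let $\alpha-d_-$ be the mass of $F$ to its left, and let $d_+=F(W_i)-d_-$. Then $d_-+d_+>0$. For $s\in J_i$ we have $-d_-\le F(s)-\alpha\le d_+$, so $|m_i(F)|\le\max(d_-,d_+)$. On $J_i$,
\[
\bar U=\theta d_+-(1-\theta)d_-,\qquad v=\bar U+\tfrac12m_i(F)\,\theta(1-\theta)(1-2\theta).
\]
If $d_-\le0$, both $\bar U$ and $v$ are at least $\theta d_+/2>0$. Likewise, both are negative if $d_+\le0$. If $d_-,d_+>0$, then
\[
\frac{\partial v}{\partial\theta}=d_-+d_++\tfrac12m_i(F)(1-6\theta+6\theta^2)>0,
\]
so both functions increase strictly from $-d_-$ to $d_+$.

Thus $v$ has the sign of $\bar U$, except possibly in the one interval $J_i$ in which $\bar U$ changes sign, and there $v$ also changes sign exactly once. Hence there is a point $t(F)$ with $v<0$ to its left and $v>0$ to its right. By continuity of $\bar U$, we have $v(t(F))=0$. The expected score therefore has a unique minimizer $Z_J(F)$, with first coordinate $t(F)$.

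\emph{Identifiability.} At a report $(t,z)$ with $t\in J_i$, use the function
\[
\big(U(t,y)+w_i'(t)S_i(z,y),\ V_i(z,y)\big).
\]
The expectation of the second block vanishes exactly when $z=Z_i(F)$, and the expectation of the first entry is then $v(t)$. At all other reports, use $(U(t,y),0)$. Since $t(F)$ is the only zero of $v$, this identification function is strict.

\emph{The quantile.} Write $t=t(F)$. If $t\in J_i$, then $d_-,d_+>0$ for this window. So the quantile lies in $[a_i,b_i]$ and is determined by $Z_i(F)$. If $t\in J\setminus\bigcup_iJ_i$, then $Y<t$ implies $\tilde Y<t$, and $Y>t$ implies $\tilde Y>t$. As $\bar U$ changes sign at $t$, we get $F(t-)\le\alpha\le F(t)$, so the quantile is $t$. If $t\le a$, then $F(a)\ge\alpha$ and the quantile is at most $a$. If $t\ge b$, then $F(b-)\le\alpha$ and the quantile is at least $b$.

\emph{Normalization.} On $J$ we have $|v|\le2D_J(F)$, and $J$ has length at most one. The part of $\int_a^tv$ outside $J$ is at least $-D_J(F)^2/2$. Since $t=a$ gives the value zero, the minimal expected score lies in $[-3D_J(F),0]$. Dividing $S$ by three proves the claim.

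\medskip
Now let $r=r(E)$. Applying the claim to $J=(0,1)$ at each of the $L$ levels gives a functional $Z$ of dimension $L(r+1)$. This is the required dimension if $r=0$ or $\#E^{(r-1)}\ge L$.

In the remaining case, $B=E^{(r-1)}$ has $p$ elements with $1\le p<L$. The sets $E^{(j)}$ with $0\le j\le r-2$ are infinite, so the required dimension is $Lr+p$. For each level $\alpha$, carry out the construction above on $J=(0,1)$ with $r-1$ in place of $r$. The windows then cover $E\setminus B$ and miss $B$. The only change is that $\bar U(\cdot,F)$ may jump at points of $B$. The sign argument does not use continuity at these points. So we obtain an elicitable functional $(t,z)$ of dimension $r$ that determines $\VaR_\alpha$. Its level sets with $t\notin B$ are described by $r$ moment equations as before. For $e\in B$, we have $t(F)=e$ exactly when $F(e-)\le\alpha\le F(e)$, and then $z=0$.

We subdivide these exceptional level sets. For $e\in B$, put
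\[
u_1(y)=\one\{y\le e\}-\alpha,\qquad u_2(y)=\alpha-\one\{y<e\},\qquad\zeta_e=\one\{\bar u_1>0\}(\bar u_2)_+.
\]
On $[0,\infty)^2$, the expectation of the score $x_1^2-x_1u_1(y)+x_2^2-x_1x_2u_2(y)$ has the unique minimizer
\[
x_1=\frac{2(\bar u_1)_+}{4-(\bar u_2)_+^2},\qquad x_2=\frac{x_1(\bar u_2)_+}2.
\]
Given $F(e)$, this minimizer and $\zeta_e$ determine each other. As $F(e)$ is elicitable, so is $(F(e),\zeta_e)$. Moreover, $\zeta_e\in[0,1)$, and $\zeta_e=0$ unless $t=e$. Hence the single number
\[
t'=t+\#\{e\in B\colon e<t\}+\sum_{e\in B}\zeta_e
\]
determines $t$ and all the $\zeta_e$.

Let $Z$ consist of the $p$ values $F(e)$, $e\in B$, and of the vector $(t',z)$ for each of the $L$ levels. It has dimension $Lr+p$, determines the quantiles, and is elicitable by the revelation principle. To describe one of its level sets, we use $p$ equations for the values $F(e)$, and $r$ equations for each level with $t\notin B$. A level with $t=e\in B$ needs no further equation if $F(e)=\alpha$. If $F(e)>\alpha$, it needs only the equation $F(e-)=\alpha-\zeta_e$. Thus at most $Lr+p$ moment equations describe each level set, and $Z$ is identifiable. \qed

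\subsubsection*{Proof of Corollary \ref{cor:gap}}

The pair is elicitable by \citet[Corollary 5.5]{FisslerZiegel2016}, which requires only finite first moments and unique $\alpha$-quantiles. With $q=\VaR_\alpha(F)$, consider the functional $(q,F(q-),F(q),\ES_\alpha(F))$. On its range we have $x_2\le\alpha\le x_3$, so
\[
V(x,y)=\big(\one\{y<x_1\}-x_2,\ \one\{y\le x_1\}-x_3,\ x_4-\ell_\alpha(x_1,y),\ 0\big)
\]
is a strict identification function. The negative assertion is Theorem \ref{thm:atoms} with $E=\R$. It passes to larger classes because elicitability and identifiability are preserved under restriction. \qed

\end{document}
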